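# On Strong Limits and Multipliers in the Penalty Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a coercive convex program on a reflexive Banach space, Beltrami showed that the minima of Courant's penalty functions have a subsequence tending weakly to a solution. We add a vanishing multiple of $\|x\|^2$, chosen by an explicit rule from values already computed, and obtain a subsequence tending *in norm* to a solution whenever one exists. The data need only be weakly lower semicontinuous, with an objective that decreases at most linearly, and the space may have to be renormed. No coefficients fixed in advance have this property. We then determine how unequal the penalty constants may be for convex programs that possess Kuhn–Tucker multipliers but need satisfy no constraint qualification. With Lipschitz derivatives, the multiplier estimates are bounded for all such programs exactly when the largest constant is $O$ of the square of the smallest. They approach the multiplier set for all such programs exactly when it is $o$ of the cube.

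---

This note strengthens the two conclusions that Beltrami [1] drew from the penalty method of Courant [2]: convergence of the minima to a solution, and convergence of the weighted constraint violations to multipliers. As in [1], each constraint has its own penalty constant.

The first conclusion, which builds on Butler–Martin [3], is weak convergence of a subsequence. The general theorems of Kanzow–Steck–Wachsmuth [4] and Dolgopolik [5] relax the hypotheses but give no strong limit, except that [4] obtains one for strongly convex objectives. One can also add a Tikhonov term [6], as in [7] and more recently [8]. Its coefficient must then decrease slowly compared with the error of the penalty approximation. That error is unknown, and is usually controlled by assuming a saddle point or an error bound. Theorem 1 dispenses with such assumptions, and also with convexity and coercivity. Its rule adapts a device from recursion theory, the "true stages" of Dekker [9]: one can arrange to be right infinitely often without ever knowing when.

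The second conclusion is understood in two extreme cases. If the constants are equal, the estimates for a convex program tend to the multiplier of least norm whenever multipliers exist (cf. [10]). For smooth programs on $E^n$ with a single constant, Andreani et al. have identified the error bound condition as the weakest qualification that keeps the estimates bounded; see the account and extension by Kanzow–Krüger [11]. If the constants are arbitrary, the estimates are bounded under the quasinormality condition of Hestenes [12], [13], which is weaker than the qualification in [1]. The linear prototype of this is the bound on scaled projections [14]. Theorem 2 gives, for differentiable convex programs, estimates that cover both cases and the range between them. Theorem 3 shows that the resulting conditions on the constants are necessary as well as sufficient. The last section combines the two lines of argument and reduces the computation to finite dimensions.

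## A Strong Convergence Theorem

The program is to minimize $f$ on a set $\Omega_0\subset B$ subject to $g_j\le0$, $j=1,\dots,m$, where $f,g_j$ are real-valued. An equation $g_j=0$ may be written $|g_j|\le 0$. Let $d$ be the infimum of $f$ over the feasible points, and let $g^+$ be the vector with entries $\max(g_j,0)$. The inner product and norm of $E^m$ are written $(\cdot,\cdot)$ and $|\cdot|$.

If $K$ is a diagonal matrix with positive entries $k_j$, we denote the least and greatest of them by $\underline k$ and $\overline k$, and put
$$f_K=f+\tfrac12\,(g^+,Kg^+).$$
By $K_n\to\infty$ we mean $\underline k_n\to\infty$, and we abbreviate $f_{K_n}$ to $f_n$. In this section $K_n\to\infty$ is arbitrary and we assume the following.

**(H1)** $B$ is a reflexive Banach space, $\Omega_0$ is weakly sequentially closed, and $f,g_j^+$ are weakly sequentially lower semicontinuous on $\Omega_0$. There is a feasible point, and $f(x)\ge-A(1+\|x\|)$ on $\Omega_0$ for some constant $A$.

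This covers the setting of [1], where $\Omega_0$ is closed and convex and $f,(g_j^+)^2$ are convex and l.s.c. Indeed, such functions are weakly l.s.c. and have continuous affine minorants.

The first lemma is quoted. It follows from Troyanski's theorem [15] that a reflexive space has an equivalent locally uniformly convex norm.

**Lemma 1.** *$B$ has an equivalent norm in which weak convergence of $z_n$ to $z$, together with $\|z_n\|\to\|z\|$, implies $\|z_n-z\|\to0$.*

Whenever (H1) is assumed we use such a norm. In Hilbert space and in $L_p$, $1<p<\infty$, the usual norm will do. The next two lemmas are essentially the argument of [1] and [3].

**Lemma 2.** *Suppose that, along a subsequence, $z_n\in\Omega_0$ tends weakly to $z$ and $f_n(z_n)$ is bounded above. Then $z$ is feasible, and $f(z)\le\liminf f(z_n)$ along that subsequence.*

*Proof.* The $z_n$ are bounded, so $f(z_n)$ is bounded below and $\underline k_n|g^+(z_n)|^2$ is bounded. Hence $g^+(z_n)\to0$, and both claims follow from (H1). ∎

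**Lemma 3.** *For each positive integer $i$ the numbers*
$$d_{n,i}=\inf_{x\in\Omega_0}\big[f_n(x)+\|x\|^2/i\big]$$
*are finite and bounded in $n$, and $\liminf_n d_{n,i}\ge d$.*

*Proof.* The bracket is at least $\|x\|^2/i-A(1+\|x\|)$, and at a feasible point it does not depend on $n$. So $d_{n,i}$ is bounded in $n$, and so is any sequence of points $z_n$ attaining $d_{n,i}$ to within $1/n$. Choose a subsequence along which $d_{n,i}$ tends to its lower limit and $z_n$ converges weakly, and apply Lemma 2. ∎

We can now state the rule. Each positive integer $i$ carries a *record* $R_i$, initially $-\infty$. Stage $n=1,2,\dots$ has two steps.

1. For $i=1,2,\dots$ in turn, find a number $b_{n,i}$ with $d_{n,i}\le b_{n,i}\le d_{n,i}+1/i$. Stop at the first $i$ for which $b_{n,i}>R_i+1/i$. Call this index $i_n$, and replace its record by $b_{n,i_n}$.

2. Put $\varepsilon_n=\min(i_n,\underline k_n)^{-1/2}$, and find $x_n\in\Omega_0$ with
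$$f_n(x_n)+\varepsilon_n\|x_n\|^2\le\inf_{x\in\Omega_0}\big[f_n(x)+\varepsilon_n\|x\|^2\big]+\varepsilon_n^2.\tag{1}$$

At most $n-1$ records are finite when stage $n$ begins, so the first step ends with $i_n\le n$.

**Theorem 1.** *Assume (H1), let $K_n\to\infty$, and let $x_n$ be produced by the rule.*

(a) *We have $\varepsilon_n\to0$ and $\limsup f_n(x_n)\le d$, and every weak limit of a subsequence of $\{x_n\}$ is a solution. If $f\to+\infty$ as $\|x\|\to\infty$ in $\Omega_0$, then $\{x_n\}$ is bounded and $f(x_n)\to d$.*

(b) *If the program has a solution, then a subsequence of $\{x_n\}$ converges in norm to a solution of least norm. If it has none, then $\|x_n\|\to\infty$.*

(c) *If there is exactly one solution of least norm, and $f+(\mu,g^+)\ge d$ on $\Omega_0$ for some $\mu\in E^m$, then the whole sequence converges in norm to that solution.*

*Proof.* Fix $i$. Every selection of $i$ after the first raises $R_i$ by more than $1/i$, while the $b_{n,i}$ are bounded by Lemma 3. So $i$ is selected only finitely often. It follows that $i_n\to\infty$ and $\varepsilon_n\to0$.

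For every feasible $z$, (1) gives
$$f_n(x_n)+\varepsilon_n\|x_n\|^2\le f(z)+\varepsilon_n\|z\|^2+\varepsilon_n^2.\tag{2}$$
Hence $\limsup f_n(x_n)\le d$. Since $f\le f_n$, and bounded sequences in $B$ have weakly convergent subsequences, Lemma 2 now yields the rest of (a) and the second assertion of (b).

Suppose that a solution exists. We claim that if, for some constant $L$ and all $n$ in an infinite set $N$,
$$f_n(x)\ge d-L\varepsilon_n^2\,(1+\|x\|^2)\qquad(x\in\Omega_0),\tag{3}$$
then a subsequence of $\{x_n\}_{n\in N}$ converges in norm to a solution of least norm. For any solution $z$, (2) and (3) give
$$(1-L\varepsilon_n)\|x_n\|^2\le\|z\|^2+(L+1)\varepsilon_n\qquad(n\in N).$$
So a subsequence converges weakly to some $\bar x$, which is a solution by (a). Along it,
$$\|\bar x\|\le\liminf\|x_n\|\le\limsup\|x_n\|\le\|z\|$$
for every solution $z$. Thus $\bar x$ has least norm. The choice $z=\bar x$ gives $\|x_n\|\to\|\bar x\|$, and Lemma 1 proves the claim.

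It remains to find $N$. Since $i_n\to\infty$, a given index $i$ is passed over at all late stages. An index whose record is $-\infty$ cannot be passed over, so $i$ has been selected at least once. Let $n(i)$ be the last stage at which it is selected. For all large $n$,
$$d_{n,i}\le b_{n,i}\le b_{n(i),i}+1/i\le d_{n(i),i}+2/i .$$
By Lemma 3, $d_{n(i),i}\ge d-2/i$, that is,
$$f_{n(i)}(x)\ge d-(2+\|x\|^2)/i\qquad(x\in\Omega_0).$$
The stages $n(i)$ are distinct and $\varepsilon_{n(i)}^2\ge1/i$. So (3) holds on $N=\{n(i)\}$ with $L=2$, which proves (b).

Under the hypothesis of (c),
$$f_n\ge d-(\mu,g^+)+\tfrac12\underline k_n|g^+|^2\ge d-\frac{|\mu|^2}{2\underline k_n}\ge d-\tfrac12|\mu|^2\varepsilon_n^2$$
for every $n$. The claim then applies to every infinite set $N$, and (c) follows. ∎

Part (c) is the classical conclusion for the regularized penalty method [7], and is included to show that the rule retains it. The new assertion is (b). It concerns a subsequence only, and we do not claim that the stages $n(i)$ can be recognized when they occur.

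**Remark.** Part (b) fails for every sequence $\varepsilon_n\to0$, $\varepsilon_n\ge0$, prescribed in advance, and in particular for the method of [1], where $\varepsilon_n=0$. Let $m=1$ and let $k_n\to\infty$ be given. Choose $N_1<N_2<\cdots$ so that $4\varepsilon_n\le1/i$ for $n\ge N_i$. Then choose $w_i\in(0,1]$ so that $2k_nw_i\le1/i$ for $n<N_{i+1}$. On the closed unit ball of $l_2$, with $x=(\xi_i)$, put
$$f(x)=-\sum_i\xi_i/i,\qquad g(x)=\Big(\sum_i w_i\xi_i^2\Big)^{1/2}.$$
The only feasible point of this convex program is $0$. For $N_i\le n<N_{i+1}$, an interior minimum of $f_n+\varepsilon_n\|x\|^2$ would satisfy $(k_nw_i+2\varepsilon_n)\xi_i=1/i$. This forces $\xi_i\ge1$, which is impossible. So every minimum has norm one for $n\ge N_1$.

The example also shows that weak convergence to an interior point of $\Omega_0$ need not bring the iterates into the interior, as one wants when deriving necessary conditions. Norm convergence does. Suppose the limit in (b) is interior, $f,g_j$ are continuously differentiable near it, and the minima in (1) are exact. Then along the subsequence, for large $n$,
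$$\Big\|f'(x_n)+\sum_jk_{n,j}\,g_j^+(x_n)\,g_j'(x_n)\Big\|\le2\varepsilon_n\|x_n\|\to0 .$$
The usual derivation of this asymptotic condition, as in [4, Theorem 5.3], adds the term $\|x-\bar x\|^2$ and so requires the solution to be known.

## A Sharp Multiplier Rule

We return to the unmodified functions $f_K$ and ask when the estimates $Kg^+$ approximate multipliers. In place of (H1) we assume the following.

**(H2)** $B$ is a real normed space, $\Omega_0$ is convex, and $f,g_j$ are convex on $\Omega_0$. The point $x_0$ is a solution interior to $\Omega_0$, at which $f$ and the $g_j$ have Gateaux derivatives $a_0$ and $a_j$.

Here it is $g_j$ that is convex, whereas in [1] it is $g_j^2$. An affine equation is treated as two inequalities. Let $J=\{j\mid g_j(x_0)=0\}$, and let
$$M=\Big\{\mu\ge0\ \Big|\ a_0+\sum_j\mu_ja_j=0,\ \ \mu_j=0\text{ for }j\notin J\Big\}$$
be the set of multipliers. If $M\ne\emptyset$, let $\mu(K)$ be the point of $M$ minimizing $(\mu,K^{-1}\mu)$.

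Two quantities enter the estimates. The first measures smoothness. Fix a finite-dimensional subspace $V$ that has the same image as $B$ under $h\mapsto(a_0h,\dots,a_mh)$. For small $t$, let $\rho(t)$ be the greatest value of
$$\psi(x_0+h)-\psi(x_0)-\psi'(x_0)h$$
over $\psi\in\{f,g_1,\dots,g_m\}$ and $h\in V$ with $\|h\|\le t$. Gateaux and Fréchet differentiability agree for convex functions on $V$ [16, Theorem 25.2], so $\rho(t)=o(t)$. If the derivatives are Hölder continuous with exponent $\alpha$ near $x_0$, then $\rho(t)=O(t^{1+\alpha})$.

The second measures degeneracy. Call a nonempty set $I\subset J$ *singular* if $\sum_{j\in I}\nu_ja_j=0$ for some positive numbers $\nu_j$, and some point of $\Omega_0$ violates all the constraints in $I$ at once. Put
$$\kappa=\max_{I\text{ singular}}\ \min_{j\in I}k_j ,$$
with $\kappa=0$ if no set is singular. Always $\kappa\le\overline k$.

We quote Hoffman's lemma [17], and then define the multiplier estimate in a way that does not require $f_K$ to attain its infimum.

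**Lemma 4.** *For a consistent finite system of linear equations and inequalities on a finite-dimensional normed space, the distance from any point to the solution set is at most a constant times the largest violation at that point. The constant does not depend on the right-hand sides.*

**Lemma 5.** *Assume (H2) and $M\ne\emptyset$. For each $K$ there are a number $\sigma$ and a vector $u\ge0$ such that, with $\lambda=Ku$, we have $\inf_{\Omega_0}f_K=d+\sigma+\frac12(u,\lambda)$ and, for all $x\in\Omega_0$ and $\mu\in M$,*
$$f(x)-d+(\lambda,g(x))\ge\sigma+(\lambda,u),\tag{4}$$
$$|Kg^+(x)-\lambda|^2\le2\overline k\,\big[f_K(x)-\inf\nolimits_{\Omega_0}f_K\big],\tag{5}$$
$$(u,\lambda)\le-\sigma\le(u,\mu).\tag{6}$$

*Proof.* Let $W_0$ be the set of $(s,v)\in E^1\times E^m$ such that $f(x)-d\le s$ and $g(x)\le v$ for some $x\in\Omega_0$, and let $W$ be its closure. Then $W$ is convex and contains the origin. A convex function lies above its linearization, so $s+(\mu,v)\ge0$ on $W$ for each $\mu\in M$.

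It follows that $Q(s,v)=s+\frac12(v,Kv)$ has compact sublevel sets in $W$. It therefore attains its minimum at some $(\sigma,u)$, and this minimum equals $\inf f_K-d$. The first-order condition is
$$s-\sigma+(\lambda,v-u)\ge0\qquad\text{on }W.$$
This gives (4). It also gives $\lambda\ge0$, because $v$ may be increased without leaving $W$. At the origin it gives the first half of (6), and the second half is the inequality $\sigma+(\mu,u)\ge0$. Finally, it implies
$$Q(s,v)-Q(\sigma,u)\ge\tfrac12\big(v-u,K(v-u)\big)\qquad\text{on }W,$$
and (5) follows on taking $s=f(x)-d$, $v=g^+(x)$. ∎

We write $\lambda(K)$ for this vector $\lambda$. By (5) it equals $Kg^+(x)$ at any minimum of $f_K$, and it is the limit of $Kg^+$ along any minimizing sequence. It is thus the estimate used in [1].

**Theorem 2.** *Assume (H2) and $M\ne\emptyset$. There are constants $c,C,k_0$, independent of $K$, such that whenever $\underline k\ge k_0$ we have, with $\rho=\rho(c/\underline k)$,*
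$$|\lambda(K)|\le C(1+\kappa\rho),\tag{7}$$
$$\operatorname{dist}(\lambda(K),M)\le C\,\underline k\,\rho\,(1+\kappa\rho),\tag{8}$$
$$|\lambda(K)-\mu(K)|^2\le C\,\overline k\,\rho\,(1+\kappa\rho).\tag{9}$$

*Proof.* Put $\delta=1/\underline k$, which we take to be small, and fix $\mu^0\in M$. By (6), $\underline k|u|^2\le|u||\mu^0|$. Hence $|u|\le\delta|\mu^0|$ and $0\le-\sigma\le\delta|\mu^0|^2$.

We first construct a comparison point close to $x_0$. Consider the system
$$a_0y\le\sigma,\qquad a_jy\le u_j\quad(j\in J),\qquad y\in V.\tag{10}$$
The pairs $(s,v)$ that make it consistent when substituted for $(\sigma,u)$ form a polyhedral cone, which is closed. By convexity and the choice of $V$ this cone contains $W_0$, and so it contains $(\sigma,u)$. The point $y=0$ violates (10) by at most $-\sigma$. By Lemma 4, (10) has a solution with $\|y\|\le(c-1)\delta$, where $c\ge1$ is independent of $K$. Put
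$$s_j=u_j-g_j(x_0)-a_jy .$$
Then $s_j\ge0$ for $j\in J$. Since $g_j(x_0)<0$ for $j\notin J$, we have $s_j\ge\delta$ for these $j$ when $\delta$ is small.

Let $w$ be the restriction of $a_0+\sum\lambda_ja_j$ to $V$. Choose $z\in V$ with $\|z\|\le1$ and $wz=-\|w\|$. For small $\delta$ the point $x_0+y+\delta z$ lies in $\Omega_0$, and (4) at that point gives
$$\sigma+(\lambda,u)\le a_0y+\sum_j\lambda_j\big(g_j(x_0)+a_jy\big)-\delta\|w\|+\Big(1+\sum_j\lambda_j\Big)\rho .$$
Since $a_0y\le\sigma$, we obtain the basic inequality
$$\delta\|w\|+\sum_j\lambda_js_j\le\Big(1+\sum_j\lambda_j\Big)\rho .\tag{11}$$

The left side of (11) is at least $\delta\big(\|w\|+\sum_{j\notin J}\lambda_j\big)$. A combination of $a_0,\dots,a_m$ that vanishes on $V$ vanishes on $B$, so $M$ is defined by a finite linear system to which Lemma 4 applies. If $\pi$ is the point of $M$ nearest to $\lambda$, we conclude that
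$$D:=|\lambda-\pi|\le C_1(1+|\lambda|)\,\rho/\delta .\tag{12}$$

We now prove (7). If $M$ is bounded, (7) follows from (12), because $\rho/\delta\to0$. Otherwise write the polyhedron $M$ as the sum of a polytope $\Pi\subset M$ and the cone generated by unit vectors $\nu^1,\dots,\nu^p$ [16, Theorem 19.1]. Each $\nu^l$ is nonnegative, is supported in $J$, and satisfies $\sum_j\nu^l_ja_j=0$. Let $\beta$ be the least positive entry of these vectors divided by $4p$, so that $\beta\le\frac14$.

We may assume $|\lambda|\ge\max(1,4\max_{\Pi}|\cdot|)$, since otherwise (7) holds. For small $\delta$, (12) gives $D\le\beta|\lambda|$. Write $\pi=\pi^0+\sum t_l\nu^l$ with $\pi^0\in\Pi$ and $t_l\ge0$. Then
$$\sum_l t_l\ge|\lambda|-D-|\pi^0|\ge|\lambda|/2,$$
so some $t_l$ is at least $|\lambda|/(2p)$. Let $\nu$ be the corresponding vector and $I$ its support. For $j\in I$,
$$\lambda_j\ge t_l\nu_j-D\ge\beta|\lambda|>0 .$$
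By (5), any point at which $f_K$ is close enough to its infimum violates every constraint in $I$. Hence $I$ is singular, and some $j\in I$ has $k_j\le\kappa$.

Since $\sum\nu_ja_j=0$, we have $\sum\nu_js_j=\sum\nu_ju_j$. Also $\beta\le\nu_j\le1$ on $I$. Therefore
$$\sum_j\lambda_js_j\ge\beta|\lambda|\sum_{j\in I}\nu_js_j=\beta|\lambda|\sum_{j\in I}\frac{\nu_j\lambda_j}{k_j}\ge\frac{\beta^3|\lambda|^2}{\kappa}.$$
The right side of (11) is at most $(1+\sqrt m)|\lambda|\rho$. Thus $|\lambda|\le(1+\sqrt m)\beta^{-3}\kappa\rho$, which proves (7). Substitution in (12) gives (8).

For (9), put $\mu=\mu(K)$ and $v=K^{-1}\mu$. The minimality of $\mu$ means that $(v,\mu'-\mu)\ge0$ for all $\mu'\in M$. Taking $\mu'=\mu^0$ gives $|v|\le\delta|\mu^0|$. By (6), $(u,\lambda-\mu)\le0$. Hence
$$|\lambda-\mu|^2/\overline k\le(u-v,\lambda-\mu)\le-(v,\pi-\mu)-(v,\lambda-\pi)\le\delta|\mu^0|D ,$$
and (9) follows from (8). ∎

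Both known cases can be read off. If $\overline k/\underline k$ is bounded, then $\overline k\rho\to0$, and (9) gives $\lambda(K)-\mu(K)\to0$. If no set is singular, then $\kappa=0$, and the estimates are bounded and approach $M$ for every $K_n\to\infty$. This is so under the qualification of [1], and also when the constraints are affine. Quasinormality of $x_0$ says precisely that no set is singular once $\Omega_0$ is a small enough ball about $x_0$.

When no set is singular, the hypothesis $M\ne\emptyset$ is automatic, by the argument of Hestenes [12]. Give $V$ a Euclidean norm, and let $z_n$ minimize $f_n+\|x-x_0\|^2$ on a small closed ball about $x_0$ in $x_0+V$. Then $z_n\to x_0$, and the subgradients at $z_n$ of the restricted functions tend to the restrictions of the $a_j$ [16, Corollary 24.5.1]. Pass to the limit in the stationarity condition. If $K_ng^+(z_n)$ has a bounded subsequence, we get a point of $M$. Otherwise a limit of the normalized vectors has singular support.

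The next theorem describes exactly what the constants must satisfy when no qualification is assumed. Fix $m\ge2$. Let $\mathcal P$ be the class of programs with $m$ constraints that satisfy (H2) and have $M\ne\emptyset$. For $0<\alpha\le1$, let $\mathcal P_\alpha$ be the subclass in which $f,g_j$ have derivatives that are Hölder continuous with exponent $\alpha$ near $x_0$.

**Theorem 3.** *Let $K_n\to\infty$ and $0<\alpha\le1$.*

(a) *$\lambda(K_n)$ is bounded for every program in $\mathcal P_\alpha$ if and only if $\overline k_n=O(\underline k_n^{\,1+\alpha})$.*

(b) *$\operatorname{dist}(\lambda(K_n),M)\to0$ for every program in $\mathcal P_\alpha$ if and only if $\overline k_n=o(\underline k_n^{\,1+2\alpha})$.*

(c) *$\lambda(K_n)-\mu(K_n)\to0$ for every program in $\mathcal P_\alpha$ if and only if $\overline k_n=o(\underline k_n^{\,1+\alpha})$.*

(d) *Each of these three conclusions holds for every program in $\mathcal P$ if and only if $\overline k_n=O(\underline k_n)$.*

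*Proof.* Sufficiency follows from (7)–(9), since $\rho=O(\underline k^{\,-1-\alpha})$ in $\mathcal P_\alpha$ and $\rho=o(\underline k^{\,-1})$ in $\mathcal P$.

Suppose one of the growth conditions fails. Pass to a subsequence along which the quotient in question tends to infinity, in cases (a) and (d), or stays above a positive constant, in cases (b) and (c). Then $r_n=\overline k_n/\underline k_n\to\infty$. After a further passage and a renumbering of the constraints, the least entry of $K_n$ is always $k_1$ and the greatest is always $k_2$.

On $\Omega_0=E^1$ take
$$f(x)=\tfrac12x^2-x,\qquad g_1(x)=x,\qquad g_2(x)=\varphi(\max(x,0)),\qquad g_j=-1\quad(j>2),$$
where $\varphi$ is convex and continuously differentiable on $[0,\infty)$, with $\varphi(0)=\varphi'(0)=0$. The solution is $x_0=0$. The set $M$ consists of the vectors $(1,t,0,\dots,0)$ with $t\ge0$, and $\mu(K)=(1,0,\dots,0)$. The minimum of $f_K$ is at a point $x>0$ with
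$$\lambda_1=k_1x,\qquad\lambda_2=k_2\varphi(x),\qquad1-\lambda_1=x+\lambda_2\varphi'(x).\tag{13}$$
So $0<\lambda_1<1$, $x\to0$, and $\operatorname{dist}(\lambda,M)=1-\lambda_1$. By (13), each of the three conclusions implies $\lambda_1\to1$.

For (a)–(c) choose $\varphi(t)=t^{1+\alpha}$. The program belongs to $\mathcal P_\alpha$, and (13) gives
$$\lambda_2=\lambda_1^{1+\alpha}\,\frac{k_2}{k_1^{1+\alpha}},\qquad1-\lambda_1\ge\lambda_1^{1+2\alpha}\,\frac{k_2}{k_1^{1+2\alpha}} .$$
The conclusion of (a) would make $k_2/k_1^{1+\alpha}$ bounded, and that of (c) would make it tend to zero. The conclusion of (b) would make $k_2/k_1^{1+2\alpha}$ tend to zero. Each contradicts the choice of subsequence.

For (d), thin the subsequence so that $\sum r_n^{-1/4}<\infty$. Put $t_n=1/(2\underline k_n)$ and define $\varphi$ by
$$\varphi'(t)=2\sum_nr_n^{-1/4}\min(t/t_n,1),\qquad\varphi(0)=0 .$$
The series converges uniformly, so $\varphi$ has the required properties, and $\varphi(t_n)\ge t_nr_n^{-1/4}$. If $\lambda_1\ge\frac12$ at stage $n$, then $x\ge t_n$, and (13) gives
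$$1\ge k_2\varphi(x)\varphi'(x)\ge k_2\,\varphi(t_n)^2/t_n\ge\tfrac12r_n^{1/2}.$$
This is false for large $n$. Hence $\lambda_1$ does not tend to $1$, and all three conclusions fail. ∎

**Remark.** Take Lipschitz derivatives and the constants $(n,n^q)$ with $q\ge1$. For $q\le2$ the estimates are bounded and all their limits are multipliers. For $2<q<3$ they may be unbounded, but their distance from $M$ still tends to zero. For $q\ge3$ even this can fail. In the examples above the distance to the feasible set equals $g_1^+$. So the error bound condition, which suffices for a single constant [11], does not suffice for unequal ones.

## A Ritz Algorithm

In the range where (9) is effective, one sequence yields both the solution and the multipliers, and no records need be kept. For equal constants the following result is the familiar Tikhonov regularization of the Lagrangian in both variables. With Lipschitz derivatives it applies whenever $\overline k_n=o(\underline k_n^{\,2})$.

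**Theorem 4.** *Assume (H1), (H2) and $M\ne\emptyset$, and let $x_0$ be the only solution of least norm. Let $K_n\to\infty$ with $\overline k_n\,\rho(c/\underline k_n)\to0$, where $c$ is the constant in the proof of Theorem 2. If $x_n$ minimizes $f_n+\|x\|^2/\overline k_n$ on $\Omega_0$ to within $o(1/\overline k_n)$, then*
$$\|x_n-x_0\|\to0\qquad\text{and}\qquad K_ng^+(x_n)-\mu(K_n)\to0 .$$

*Proof.* Let $p_n=x_0+y$, where $y$ is the solution of (10) chosen for $K_n$. Then $p_n\to x_0$, $f(p_n)\le d+\sigma+\rho$, and $g_j^+(p_n)\le u_j+\rho$. The $\lambda(K_n)$ are bounded by (7), so
$$f_n(p_n)-\inf f_n\le\Big(1+\sum_j\lambda_j\Big)\rho+\tfrac12m\overline k_n\rho^2=o(1/\overline k_n).$$
Comparing $x_n$ with $p_n$, we find
$$\overline k_n\big[f_n(x_n)-\inf f_n\big]+\|x_n\|^2\le\|x_0\|^2+o(1).\tag{14}$$
Thus $\limsup\|x_n\|\le\|x_0\|$. Since $\inf f_n\le d$, we also have $\limsup f_n(x_n)\le d$. By Lemma 2, every weak limit of a subsequence is a solution of norm at most $\|x_0\|$, and so equals $x_0$. Hence $x_n$ tends weakly to $x_0$ and $\|x_n\|\to\|x_0\|$, and Lemma 1 gives convergence in norm. The first term of (14) therefore tends to zero, and (5) and (9) finish the proof. ∎

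Theorems 1 and 4 ask only for approximate minima, so the Ritz method proposed in [1] and [2] can supply them with a verifiable stopping test. Let $\Omega_0$ be a whole separable Hilbert space, and let $f,g_j$ be convex and continuously differentiable. Let $V_1\subset V_2\subset\cdots$ be finite-dimensional subspaces with dense union, such as the dyadic step functions in $L_2(0,1)$.

Every function to be minimized above has the form $F=f_K+\varepsilon\|x\|^2$ with $\varepsilon>0$. If $x^*$ is its minimum point, strong convexity gives
$$\varepsilon\|x-x^*\|^2\le F(x)-F(x^*)\le\frac{\|F'(x)\|^2}{4\varepsilon}.$$
Let $z_N$ minimize $F$ on $V_N$. By density and continuity, $F(z_N)\to F(x^*)$. The left inequality then gives $z_N\to x^*$, so $F'(z_N)\to0$. To reach a tolerance $\eta>0$, one increases $N$ until $\|F'(z_N)\|^2\le4\varepsilon\eta$. This happens after finitely many steps, and the right inequality certifies the result.

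Stage $n$ of the rule in Theorem 1 involves at most $n+1$ such functions. For these programs, then, each stage consists of finitely many unconstrained finite-dimensional minimizations, and a subsequence of the resulting points converges in norm to the solution of least norm whenever a solution exists.
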